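# The Rank Condition of Critic-Free Policy Iteration Identifies an Actuated Linear Plant up to a Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critic-free policy iteration computes the continuous-time linear quadratic regulator from a stabilizing gain and quadratic integral data. Its projected rank condition is weaker than the conventional one, which suggests that the actor needs less information than the critic. We show that the difference is at most one scalar. If the input matrix is nonzero, noise-free data satisfying the projected condition determine the plant, and hence every value matrix, up to a time scale. One nonzero endpoint increment fixes that scale. Controllability is not required. The proof rests on a rigidity inequality whose constant, in Lyapunov coordinates, is independent of the dimensions and linear in a closed-loop condition number. This linear dependence is optimal. We also show that two admissible plants that are not time rescalings of each other have different policy updates at almost every common stabilizing gain, and different optimal gains for almost every positive definite state weight. With $n$ states and $m$ inputs, a continuous summary that supports policy improvement on an open set of plants therefore needs $n^2+mn-1$ real numbers. Examples show that neither the time scale nor the exceptional weights can be removed from these statements.

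## I. Introduction

Policy iteration (PI) solves the continuous-time linear quadratic regulator (LQR) problem through a sequence of Lyapunov equations [1]. Integral reinforcement learning replaces these equations by regressions on measured trajectories [2]. The off-policy regression of Jiang and Jiang [3] needs neither system matrix. Its unknowns are a critic with $r=n(n+1)/2$ entries and an actor with $mn$ entries, and it requires data of rank $r+mn$.

Wu, Zhu, and Su [4] removed the critic from this regression by projecting onto the null space of the endpoint increments. They split the conventional rank condition into an endpoint condition of rank $r$ and a projected condition of rank $mn$, and showed that the latter suffices for Kleinman's update. They concluded that informativity for policy improvement can be separated from informativity for the value matrix. Their extension to zero-sum games [5] draws the same conclusion.

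However, a rank-deficient regression does not show that the data leave its unknowns undetermined. This leads to the question studied here: *how much of the critic can remain unknown when the data suffice for policy improvement?*

The closest results concern other kinds of data. Polderman [6] showed that identification is necessary in adaptive LQ control. Van Waarde *et al.* [7, Theorem 26] proved that discrete-time input-state samples determine the LQR gain only if they determine the plant, apart from a degenerate case. Quadratic integral data constrain only a symmetrized product, and the corresponding statement is false for them (Examples 1 and 3 below). Gießler *et al.* [8] write down the matrix identity that such data satisfy, and work under the conventional rank condition. The projected data obey the equation that Georgiou [9] used to characterize the stationary state covariances of a known system. We need a converse, in which the solutions of that equation determine the system. A time-scale ambiguity is familiar from continuous Lyapunov models [10]. The idea that a rich family of good policies encodes a model appears in [11] for finite controlled Markov processes.

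For plants with a stabilizing gain and a nonzero input matrix, the contributions are as follows.

- We prove that noise-free data satisfying the projected rank condition of [4] identify the plant up to a time scale. The endpoint rank then needed to identify the critic is exactly $1$, rather than $n(n+1)/2$.

- We make this identification quantitative. In Lyapunov coordinates, the underlying inequality has a dimension-free constant of optimal order. It yields an error bound for small data errors that involves no controllability measure.

- We show that, outside null sets of gains and weights, no other algorithm can work with less information than the plant modulo time scale. Conversely, for a fully actuated plant with $4\mid n$ and one prescribed positive definite cost, we construct data that determine the optimal gain and hide $n(n-2)/8$ dimensions of the critic.

**Notation:** The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The coordinate vectors are $e_1,\dots,e_n$. We write $x\odot y=xy^T+yx^T$, so that
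$$
\|x\|\|y\|\le\|x\odot y\|\le2\|x\|\|y\|.
$$
The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. In particular, $C$ does not depend on $n$ or $m$.

## II. Preliminaries and Problem Statement

Consider the plant and cost
$$
\dot x=Ax+Bu,\qquad J=\int_0^\infty(x^TQx+u^TRu)\,dt, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $Q\succeq0$, and $R\succ0$.

**Assumption 1.** A gain $F$ is known for which $A_F=A-BF$ is Hurwitz, the pair $(A,Q^{1/2})$ is detectable, and $B\ne0$.

This is the standing assumption of [4], with the trivial case $B=0$ excluded. For a stabilizing gain $K$, the critic $P_K$ and the improved gain $K^+$ are given by
$$
(A-BK)^TP_K+P_K(A-BK)+Q+K^TRK=0,\qquad K^+=R^{-1}B^TP_K. \tag{2}
$$
The iterates of $K\mapsto K^+$ starting at $F$ are stabilizing and converge to the optimal gain $K^*$ [1], [4, Corollary 1]. For $c>0$, the *time rescaling* $(cA,cB)$ has the same $K^+$ and $K^*$, and its critic is $P_K/c$.

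Apply $u=-Fx+v$. On the intervals $[t_{j-1},t_j]$, $j=1,\dots,N$, record the *batch*
$$
X_j=\int_{t_{j-1}}^{t_j}xx^T\,dt,\qquad Z_j=\int_{t_{j-1}}^{t_j}vx^T\,dt,\qquad D_j=\big[xx^T\big]_{t_{j-1}}^{t_j}.
$$
Since $F$ is known, we represent the plant by $M=[A_F\ \ B]$. For any $\hat M=[\hat A\ \ \hat B]$ of the same size, put
$$
\mathcal E(\hat M;X,Z)=\hat AX+X\hat A^T+\hat BZ+Z^T\hat B^T .
$$
Integrating the derivative of $xx^T$ gives
$$
D_j=\mathcal E(M;X_j,Z_j),\qquad j=1,\dots,N. \tag{3}
$$
We call $\hat M$ *consistent* with the batch if it satisfies (3) in place of $M$. Every plant that could have produced the batch is consistent.

The projection of [4] is defined as follows. Let $\mathcal D\in\mathbb R^{r\times N}$ have the half-vectorizations of the $D_j$ as its columns. Let the columns of $[w_{j\ell}]\in\mathbb R^{N\times q}$ be an orthonormal basis of $\ker\mathcal D$, and set
$$
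\bar X_\ell=\sum_jw_{j\ell}X_j,\qquad \bar Z_\ell=\sum_jw_{j\ell}Z_j .
$$
Let $\mathcal Z\in\mathbb R^{q\times mn}$ have rows $\operatorname{vec}(\bar Z_\ell)^T$.

**Assumption 2** ([4, Assumption 3])**.** $\operatorname{rank}\mathcal Z=mn$.

By [4, Theorems 2 and 3], this assumption suffices to compute $K^+$, while the joint critic–actor regression has full rank only if also $\operatorname{rank}\mathcal D=r$. Our problem is to find what the batch determines when $\operatorname{rank}\mathcal D<r$, and whether another method could work with less.

## III. Rigidity of Critic-Free Learning

We first show that the projected data equation has only one solution up to scale. We then apply this fact to the batch, and finally to arbitrary methods of policy improvement.

**Definition 1.** For $Z\in\mathbb R^{m\times n}$, let $X(Z)$ be the unique symmetric solution of $\mathcal E(M;X,Z)=0$. The *defect* of $\hat M$ relative to $M$ is
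$$
\delta(\hat M)=\max_{\|y\|=\|z\|=1}\big\|\mathcal E\big(\hat M;X(yz^T),yz^T\big)\big\|, \tag{4}
$$
where $y\in\mathbb R^m$ and $z\in\mathbb R^n$.

The map $X(\cdot)$ is linear, and $\delta(\hat M-cM)=\delta(\hat M)$ for all $c\in\mathbb R$. Quantitative statements will use the normalization
$$
\|A_F\|=\|B\|=1,\qquad A_F+A_F^T\preceq-\frac2\kappa I . \tag{5}
$$
Under Assumption 1, this can always be arranged for some $\kappa\ge1$. Choose $\Pi\succ0$ with $A_F^T\Pi+\Pi A_F\prec0$, take $\Pi^{1/2}x$ as the state, and rescale time and input. The number $\kappa$ is then the ratio of the closed-loop norm to its guaranteed decay rate.

**Lemma 1.** Let $m=1$, write $B=b$, and suppose (5) holds. For every $\hat M=[\hat A\ \ \hat b]$ there is $c\in\mathbb R$ such that
$$
\|\hat A-cA_F\|+\|\hat b-cb\|\lesssim\kappa\,\delta(\hat M).
$$

*Proof.* Write $\delta=\delta(\hat M)$. After an orthogonal change of coordinates, $b=e_1$. If $n=1$, then $A_F=-1$ and $\delta=2|\hat A+\hat b|$, so $c=\hat b$ works. Assume $n\ge2$, and partition matrices into blocks of sizes $1$ and $n-1$.

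*Step 1: Damping the zero dynamics.* Let $[a\ \ A_{22}]$ be the lower block row of $A_F$, so that $\|a\|\le1$. Change coordinates by
$$
S=\begin{bmatrix}1&a^T\\0&I\end{bmatrix}.
$$
This fixes $b$, and $\|S\|,\|S^{-1}\|\le2$. Hence the defect and the quantities to be bounded change only by absolute factors, and we keep the same symbols for them. Now $\|A_F\|\le4$, and the lower block row of $A_F$ is $[a\ \ A_0]$ with $A_0=A_{22}-aa^T$. As in standard damping injection,
$$
A_0+A_0^T\preceq-\frac2\kappa I-2aa^T. \tag{6}
$$

For $\xi\in\mathbb R^{n-1}$, let $Y(\xi)$ solve $A_0Y+YA_0^T+a\odot\xi=0$. Take a unit vector $h$ and put $\eta(t)=e^{A_0^Tt}h$. Integrating the derivative of $\|\eta\|^2$ and using (6) gives
$$
\int_0^\infty\|\eta\|^2dt\le\frac\kappa2,\qquad \int_0^\infty(a^T\eta)^2dt\le\frac12 .
$$
Since $h^TY(\xi)h=2\int_0^\infty(a^T\eta)(\xi^T\eta)\,dt$, the Cauchy–Schwarz inequality yields
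$$
\|Y(\xi)\|\le\beta\|\xi\|,\qquad \beta:=1+\min\{\sqrt\kappa,\ \kappa\|a\|\}. \tag{7}
$$

*Step 2: Test matrices.* For $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^{n-1}$, set
$$
X=\begin{bmatrix}\xi_0&\xi^T\\ \xi&Y\end{bmatrix},\qquad Y=Y(\xi).
$$
The lower right block of $A_FX+XA_F^T$ vanishes. Thus $A_FX+XA_F^T=-b\odot z$ for some $z$, and $X=X(z^T)$. Moreover, $\|z\|\le\|b\odot z\|\lesssim|\xi_0|+\beta\|\xi\|$. By (4), the matrix $E=\mathcal E(\hat M;X,z^T)$ satisfies
$$
\|E\|\lesssim(|\xi_0|+\beta\|\xi\|)\,\delta. \tag{8}
$$
The matrix $\Omega=A_FX+bz^T$ is skew-symmetric, with first column $\operatorname{col}(0,\ a\xi_0+A_0\xi)$.

*Step 3: A triangular system.* Write $\hat b=\operatorname{col}(c,g)$ and $\bar g=\operatorname{col}(0,g)$. Define
$$
\Delta=\hat A-(cI+\bar gb^T)A_F=\begin{bmatrix}d&p^T\\ f&\Lambda\end{bmatrix}.
$$
Then $\hat AX+\hat bz^T=\Delta X+(cI+\bar gb^T)\Omega$. Adding the transpose and using $\Omega^T=-\Omega$ gives
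$$
E=\Delta X+X\Delta^T-\bar g\odot(\Omega b).
$$
Its blocks are
$$
\begin{aligned}
E_{11}&=2(d\xi_0+p^T\xi),\\
E_{21}&=f\xi_0+\Lambda\xi+d\xi+Yp,\\
E_{22}&=f\odot\xi+\Lambda Y+Y\Lambda^T-g\odot(a\xi_0+A_0\xi).
\end{aligned}
$$
First take $\xi_0=1$ and $\xi=0$, so that $Y=0$. By (8),
$$
|d|+\|f\|+\|g\|\|a\|\lesssim\delta. \tag{9}
$$
Next take $\xi_0=0$ and let $\xi$ range over unit vectors. By (6), $\|A_0\xi\|\ge1/\kappa$. Using (7)–(9) in $E_{11}$, $E_{21}$, and $E_{22}$, in that order, gives
$$
\|p\|\lesssim\beta\delta,\qquad \|\Lambda\|\lesssim\beta^2\delta,\qquad \|g\|\lesssim\kappa\beta^3\delta. \tag{10}
$$

Since $\beta^2\le4\kappa$, we obtain $\|\Delta\|\lesssim\kappa\delta$. If $\|a\|\ge1/\kappa$, then (9) gives $\|g\|\lesssim\kappa\delta$. Otherwise $\beta\le2$, and (10) gives the same bound. The lemma follows from $\hat A-cA_F=\Delta+\bar gb^TA_F$ and $\hat b-cb=\bar g$. ∎

**Theorem 1.** There is an absolute constant $C_0$ such that, for all $n$ and $m$, every $M$ satisfying (5), and every $\hat M$,
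$$
\min_{c\in\mathbb R}\|\hat M-cM\|\le C_0\,\kappa\,\delta(\hat M). \tag{11}
$$
Consequently, whenever $A_F$ is Hurwitz and $B\neq0$, we have $\delta(\hat M)=0$ if and only if $\hat M\in\mathbb RM$.

*Proof.* Write $\delta=\delta(\hat M)$, and choose a unit vector $y_1$ with $\|By_1\|=1$. Given any unit vector $y$, put $y_2=y_1+y/2$ and $s=\|By_2\|\in[1/2,3/2]$.

Apply Lemma 1 to the input directions $y_1$ and $y_2/s$, whose defects are at most $\delta$ and $3\delta$. This gives $c_1$, independent of $y$, and $c_2$ such that
$$
\|\hat A-c_iA_F\|+\|(\hat B-c_iB)y_i\|\lesssim\kappa\delta,\qquad i=1,2.
$$
Since $\|A_F\|=1$, it follows that $|c_1-c_2|\lesssim\kappa\delta$. As $y=2(y_2-y_1)$, we get $\|(\hat B-c_1B)y\|\lesssim\kappa\delta$. This proves (11).

The conditions $\delta(\hat M)=0$ and $\hat M\in\mathbb RM$ are unaffected by the changes of coordinates and units that produce (5). This gives the last statement. ∎

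**Remark 1.** Inequality (11) also controls the uncontrollable modes of the plant. The reason is that $X(Z)$ need not be positive semidefinite, and its cross terms couple those modes to the actuated ones. The signed weights $w_{j\ell}$ of the endpoint projection make these indefinite matrices available.

### A. Identification from the Projected Data

Define the linear map
$$
\Psi(\hat M)=\big(\mathcal E(\hat M;\bar X_\ell,\bar Z_\ell)\big)_{\ell=1}^q .
$$
It uses only the projected matrices that critic-free PI already stores.

**Theorem 2.** Under Assumptions 1 and 2, $\ker\Psi=\mathbb RM$. Moreover:

1. If $\operatorname{rank}\mathcal D\ge1$, then $M$ is the only consistent plant. The batch determines $A$, $B$, and $P_K$ for every stabilizing $K$.
2. If $\mathcal D=0$, the consistent plants stabilized by $F$ are exactly $(cA,cB)$ with $c>0$. The batch determines all the matrices $P_K$ up to one common positive factor.

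*Proof.* Multiplying (3) by $w_{j\ell}$ and summing over $j$ gives $\Psi(M)=0$, that is, $\bar X_\ell=X(\bar Z_\ell)$. By Assumption 2, the $\bar Z_\ell$ span $\mathbb R^{m\times n}$. Hence $\Psi(\hat M)=0$ implies $\mathcal E(\hat M;X(Z),Z)=0$ for every $Z$, and Theorem 1 gives $\hat M\in\mathbb RM$.

The same summation places every consistent plant in $\ker\Psi$. The plant $cM$ is consistent exactly when $(c-1)D_j=0$ for all $j$, and it is stabilized by $F$ exactly when $c>0$. Both statements now follow from (2). ∎

**Algorithm 1: Recovery of the plant and the critic**

1. Form $\bar X_\ell$ and $\bar Z_\ell$ as in [4].
2. By a singular value decomposition, find $\hat M=[\hat A\ \ \hat B]$ minimizing $\|\Psi(\hat M)\|_F$ subject to $\|\hat M\|_F=1$.
3. If some $D_j\ne0$, divide $\hat M$ by $\operatorname{Tr}\big(D_j\,\mathcal E(\hat M;X_j,Z_j)\big)/\|D_j\|_F^2$. Otherwise choose its sign so that $\operatorname{Tr}\hat A<0$.
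4. Return $(\hat A+\hat BF,\hat B)$, and obtain any desired critic from (2).

**Remark 2.** Theorem 2 is compatible with the rank decomposition in [4]. The joint regression uses only one scalar consequence of each matrix equation (3). It can therefore have a null space of dimension $r-1$ although the batch determines the critic uniquely. The identification of $M$ does not involve $Q$ or $R$, so it also applies to the game data of [5], with $B$ the joint input matrix.

We next allow errors in the data. The relevant quantity is $\sigma=\sigma_{\min}(\mathcal Z)$. It also governs the first actor update of [4], whose regression matrix is $2\mathcal Z(I_n\otimes R)$.

**Theorem 3.** Suppose (5) holds. Let the recorded matrices, with $X_j$ and $D_j$ symmetric, satisfy
$$
D_j=\mathcal E(M;X_j,Z_j)+V_j,\qquad \sum_j\|V_j\|_F^2\le\varepsilon^2 .
$$
Form the projection from these matrices, and suppose that $\sigma>0$ and $C_0\kappa^2\varepsilon/\sigma\le1/8$. Then the minimizer in Step 2 of Algorithm 1 has a scalar multiple $\tilde M$ such that
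$$
\|\tilde M-M\|\le6C_0\kappa\,\frac\varepsilon\sigma,\qquad
\|\tilde P_F-P_F\|\le24C_0\kappa^2\,\frac\varepsilon\sigma\,\|P_F\|, \tag{12}
$$
where $\tilde P_F$ is the critic of $F$ for the plant $\tilde M$.

*Proof.* Put $\nu=\varepsilon/\sigma$. Orthonormality of the weights gives $\|\Psi(M)\|_F\le\varepsilon$. Rescale the minimizer so that $\|\hat M\|_F=\|M\|_F$. Then also $\|\Psi(\hat M)\|_F\le\varepsilon$. Let $c$ attain the minimum in (11), and write $\Delta=\hat M-cM$ and $\rho=\|\Delta\|$.

For unit vectors $y,z$, write $Z=yz^T=\sum_\ell\theta_\ell\bar Z_\ell$ with $\|\theta\|\le1/\sigma$. With $X^\theta=\sum_\ell\theta_\ell\bar X_\ell$, we have
$$
\|\mathcal E(M;X^\theta,Z)\|\le\nu,\qquad \|\mathcal E(\Delta;X^\theta,Z)\|\le(1+|c|)\nu .
$$
By (5), $\|e^{A_Ft}\|\le e^{-t/\kappa}$, so the inverse Lyapunov operator has norm at most $\kappa/2$. The first inequality therefore gives $\|X^\theta-X(Z)\|\le\kappa\nu/2$. Combining this with the second gives
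$$
\delta(\hat M)=\delta(\Delta)\le(1+|c|)\nu+\kappa\nu\rho .
$$
Theorem 1 and $C_0\kappa^2\nu\le1/8$ now imply $\rho\le2C_0\kappa(1+|c|)\nu$.

Every singular value of $A_F$ is at least $1/\kappa$, so $\|M\|_F\ge\sqrt n/\kappa$. Also $\|\Delta\|_F\le\sqrt n\,\rho$. Hence
$$
\big|1-|c|\big|\le\frac{\|\Delta\|_F}{\|M\|_F}\le\kappa\rho\le\frac{1+|c|}4 ,
$$
and $|c|\ge3/5$. Thus $\tilde M=\hat M/c$ satisfies the first bound in (12).

This bound is at most $3/(4\kappa)$. The first block $\tilde A$ of $\tilde M$ therefore satisfies $\tilde A+\tilde A^T\preceq-I/(2\kappa)$, and its inverse Lyapunov operator has norm at most $2\kappa$. Subtracting the two Lyapunov equations gives $\|\tilde P_F-P_F\|\le4\kappa\|\tilde A-A_F\|\|P_F\|$. This is the second bound. ∎

### B. Lower Bounds for Arbitrary Methods

Theorem 2 leaves open whether a different method could improve policies while learning less about the plant. We now show that the gains themselves encode the plant, however they were computed.

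We use the anchoring device of [4] with the anchor $F=K^*$. A change of input coordinates and a common scaling of $Q$ and $R$ allow us to assume both $R=I$ and (5).

**Theorem 4.** Suppose Assumption 1 and (5) hold with $F=K^*$ and $R=I$. Let $(A',B')$ be a second plant stabilized by $K^*$, with time scaled so that $\|A'-B'K^*\|=1$. Put $M'=[A'-B'K^*\ \ B']$. Let $0<\tau\le1/(8\kappa)$ and $0\le\varepsilon\le\tau/8$. Suppose that one of the following conditions holds for all unit vectors $y,h$ and both $s\in\{0,\tau\}$.

(a) The gain $K^*+syh^T$ stabilizes the second plant, and its improved gains for the two plants differ by at most $\varepsilon$ in Frobenius norm.

(b) $Q\succ0$, and the optimal gains of the two plants for the weight $Q+s^2hh^T$ differ by at most $\varepsilon$ in Frobenius norm.

Then
$$
\min_{c\in\mathbb R}\|M'-cM\|\le24C_0\kappa\,\varepsilon/\tau^2 . \tag{13}
$$

*Proof.* For symmetric $H$, let $\mathcal G(H)=B^TP$, where $A_F^TP+PA_F+H=0$. Define $\mathcal G'$ in the same way from $M'$, and put
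$$
\gamma=\max_{\|h\|=1}\|(\mathcal G'-\mathcal G)(hh^T)\|_F .
$$
By (5) and the spectral decomposition of $H$,
$$
\|\mathcal G(H)\|_F\le\tfrac\kappa2\|H\|_*,\qquad \|(\mathcal G'-\mathcal G)(H)\|_F\le\gamma\|H\|_* . \tag{14}
$$
Write $K=K^*+U$, $K^+=K^*+L$, and $Q_*=Q+K^{*T}K^*$. Rearranging (2) gives
$$
K^*+L=\mathcal G\big(Q_*+U^TU-U^TL-L^TU\big). \tag{15}
$$
The second plant satisfies the same identity with $\mathcal G'$ and its own improved gain. For the first plant, $K^*=\mathcal G(Q_*)$.

Fix $y$ and $h$. In either case, let $K^*+L$ and $K^*+L'$ be the gains compared at $s=\tau$, and let $K^*+L_0'$ be the second plant's gain at $s=0$. Then $\|L'-L\|_F\le\varepsilon$ and $\|L_0'\|_F\le\varepsilon$. We claim that there are symmetric $H,H'$ with
$$
\begin{gathered}
\mathcal G(H)=L,\qquad \mathcal G'(H')=L'-L_0',\\
\|H-\tau^2hh^T\|_*\le\tau^2/4,\qquad \|H'-H\|_*\le2\tau\varepsilon .
\end{gathered} \tag{16}
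$$

In case (a), let $U=\tau yh^T$. The gain $K^*+U$ stabilizes the first plant because $\tau<1/\kappa$. Take
$$
H=\tau^2hh^T-U^TL-L^TU,\qquad H'=\tau^2hh^T-U^TL'-L'^TU .
$$
The equalities in (16) follow from (15). By (14), $\|L\|_F\le\frac\kappa2(\tau^2+2\tau\|L\|_F)$, so $\|L\|_F\le\tau/8$. The inequalities in (16) follow.

In case (b), each optimal gain is its own improved gain. Thus (15), applied to the relevant weights, gives the equalities in (16) with
$$
H=\tau^2hh^T-L^TL,\qquad H'=\tau^2hh^T-L'^TL'+L_0'^TL_0' .
$$
When $\tau^2hh^T$ is added to $Q$, the first plant's optimal value matrix increases by a positive semidefinite matrix. This increase is bounded by the increase in the value matrix of the fixed gain $K^*$, whose trace is at most $\kappa\tau^2/2$. Hence $\|L\|_F\le\tau/16$. The inequalities in (16) follow from $\|L^TL\|_*=\|L\|_F^2$ and $\|H'-H\|_*\le2\varepsilon\|L\|_F+2\varepsilon^2$.

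By (14) and (16),
$$
\|(\mathcal G'-\mathcal G)(H')\|_F\le2\varepsilon+\kappa\tau\varepsilon\le3\varepsilon,\qquad \|H'-\tau^2hh^T\|_*\le\tau^2/2 .
$$
Maximizing over $h$ gives $\tau^2\gamma\le3\varepsilon+\tau^2\gamma/2$. Thus $\gamma\le6\varepsilon/\tau^2$.

Finally, let $X'(\cdot)$ be the map of Definition 1 for $M'$. Duality of the Lyapunov equations gives
$$
h^TX(yz^T)h=2y^T\mathcal G(hh^T)z,
$$
and likewise for $X'$ and $\mathcal G'$. Therefore $\|X(yz^T)-X'(yz^T)\|\le2\gamma$ for unit $y,z$. Since $\mathcal E(M';X'(Z),Z)=0$ and $\|A'-B'K^*\|=1$, we obtain $\delta(M')\le4\gamma$. Theorem 1 gives (13). ∎

**Corollary 1.** Let two plants satisfy Assumption 1 for the same $F,Q,R$, and suppose they are not time rescalings of each other. Then:

1. Their improved gains differ at almost every $K$ that stabilizes both.
2. With $R$ fixed, their optimal gains differ for almost every positive definite state weight.

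*Proof.* The improved gain is a rational function of $K$. If the two maps agree on a set of positive measure, they agree at every common stabilizing gain. The two Kleinman sequences starting at $F$ then coincide, so the plants have the same $K^*$. Theorem 4(a) applies with $\varepsilon=0$ and sufficiently small $\tau$, and gives $M'=cM$. Both closed loops are Hurwitz, so $c>0$. This is a contradiction.

By the implicit function theorem, the optimal gain is real analytic on the connected cone of positive definite state weights. Agreement on a set of positive measure therefore implies agreement on the whole cone. Theorem 4(b) with $\varepsilon=0$ gives the same contradiction. ∎

Corollary 1 makes no reference to the form of the data. For the quadratic batch it yields an exact informativity condition. Say that the batch *determines* $K^+$ if all consistent plants that satisfy Assumption 1 and are stabilized by $K$ give the same improved gain.

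**Corollary 2.** Suppose Assumption 1 holds. Assumption 2 is not required.

1. If every consistent plant lies in $\mathbb RM$, the batch determines $K^+$ for every stabilizing $K$. Otherwise it determines $K^+$ only for a null set of gains.
2. Let $\mathcal U$ be a nonempty open set of plants satisfying Assumption 1 for fixed $F,Q,R$. Let $\phi:\mathcal U\to\mathbb R^k$ be continuous, and suppose that plants with the same value of $\phi$ have the same improved gain at every common stabilizing gain. Then $k\ge n^2+mn-1$, and this bound is attained.

*Proof.* The first assertion of statement 1 is invariance under time rescaling. For the second, let $M'\notin\mathbb RM$ be consistent. The plants $M_i=M+(M'-M)/i$ are consistent and lie outside $\mathbb RM$. They satisfy Assumption 1 for large $i$, since its conditions are open. Each gain stabilizing $M$ also stabilizes $M_i$ for large $i$. By Corollary 1, the gains at which the batch determines $K^+$ thus lie in a countable union of null sets.

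For statement 2, intersect $\mathcal U$ with a hyperplane $\operatorname{Tr}(A-BF)=\text{const}$ through one of its points. The constant is negative, so no two points of this slice are time rescalings of each other. By Corollary 1, $\phi$ is injective on the slice. Invariance of domain gives $k\ge n^2+mn-1$. The normalized plant $M/|\operatorname{Tr}A_F|$ lies in an affine space of exactly this dimension and determines every improved gain. ∎

## IV. Illustrative Examples

The following constructions show that the time scale, the factor $\kappa$, and the exceptional weights are all unavoidable.

*Example 1: The time scale can be hidden.* Let $(A,B)$ be any controllable pair, and let $\chi$ be the characteristic polynomial of $A_F$. For $\varphi\in C_c^\infty((0,1);\mathbb R^m)$ and $\partial=d/dt$, the signals
$$
v=\chi(\partial)\varphi,\qquad x=\operatorname{adj}(\partial I-A_F)B\varphi
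$$
form a trajectory that starts and ends at the origin.

The resulting matrices $\int vx^Tdt$ span $\mathbb R^{m\times n}$. To see this, suppose $\int v^TLx\,dt=0$ for all $\varphi$. Polarization and integration by parts give $G(s)+G(-s)^T=0$, where $G(s)=L(sI-A_F)^{-1}B$. The two terms have their poles in opposite open half-planes, and $G$ is strictly proper. Hence $G=0$, and controllability gives $L=0$.

Concatenating $mn$ suitable trajectories therefore gives a batch that satisfies Assumption 2 and has $\mathcal D=0$. The plant $(cA,cB)$ produces the same batch with the signals $\sqrt c\,x(ct)$ and $\sqrt c\,v(ct)$. For $c\ge1$, resting at the origin even preserves the sampling times. Thus the scale of the critic cannot be recovered from this batch.

Now append one interval that ends away from the origin. Then $\operatorname{rank}\mathcal D=1$, and the joint regression still has a null space of dimension $r-1$ by [4, Theorem 3]. Nevertheless, Algorithm 1 recovers the plant and every critic exactly.

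*Example 2: The factor $\kappa$ is optimal.* Let $n\ge2$, $m=1$, $\kappa\ge1$, and
$$
A_F=\operatorname{diag}(-1,-\kappa^{-1}I_{n-1}),\qquad B=e_1,\qquad \hat M=e_2e_1^TM .
$$
Then (5) holds. For $z=\operatorname{col}(z_1,z_2)$ and $\xi=z_2/(1+\kappa^{-1})$, direct substitution gives
$$
X(z^T)=\begin{bmatrix}z_1&\xi^T\\ \xi&0\end{bmatrix},\qquad
\mathcal E\big(\hat M;X(z^T),z^T\big)=\kappa^{-1}e_2\odot\operatorname{col}(0,\xi).
$$
Thus $\delta(\hat M)\le2/\kappa$, whereas $\|\hat M-cM\|\ge\|e_2-ce_1\|\ge1$ for every $c$. The factor $C_0\kappa$ in (11) cannot be replaced by anything smaller than $\kappa/2$.

*Example 3: One prescribed cost permits a large separation.* Let $n=m=4k$, let $B$ be invertible, and fix any $A$, $Q\succ0$, and $R\succ0$. Choose state coordinates in which the optimal value matrix is $I$, and choose $F$ with $A_F=-I$.

Every piecewise smooth loop based at the origin is a trajectory of this plant. On a given interval, such a loop can realize any $X=\int xx^Tdt\succ0$ together with any skew-symmetric $\Omega=\int\dot xx^Tdt$. Indeed, circles in the coordinate planes produce $\Omega$, and traversing them quickly makes their contribution to $X$ arbitrarily small. Excursions along straight lines then supply the rest of $X$ without changing $\Omega$.

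Identify $\mathbb R^n$ with $\mathbb H^k$, and let $J_1,J_2,J_3$ denote left multiplication by the three quaternion units. These matrices are skew-symmetric, with $J_i^2=-I$ and $J_1J_2=J_3$. Use $n+3$ loops with
$$
(X_j,\Omega_j)=(e_je_j^T,0)\quad(j\le n),\qquad (X_{n+i},\Omega_{n+i})=(I,J_i)\quad(i=1,2,3).
$$
Here $D_j=0$ and $\Omega_j=A_FX_j+BZ_j$.

Since $B$ is invertible, every candidate has the form $\hat M=TM+[S\ \ 0]$. It is consistent exactly when every $SX_j+T\Omega_j$ is skew-symmetric. The first $n$ conditions give $(Se_j)\odot e_j=0$, so $S=0$. The last three give $TJ_i=J_iT^T$, or equivalently $T^TJ_i=J_iT$. Hence
$$
J_3T^T=TJ_1J_2=J_1T^TJ_2=J_3T .
$$
Thus the consistent plants are exactly $(TA,TB)$ with $T$ symmetric and commuting with every $J_i$. Such matrices form the space of quaternionic Hermitian $k\times k$ matrices, of real dimension $2k^2-k=n(n-2)/8$.

The gain $F$ stabilizes $(TA,TB)$ exactly when $T\succ0$. Each such plant produces the same batch, using loops with moments $(X_j,T\Omega_j)$. Substitution shows that $T^{-1}$ solves its Riccati equation. As $Q\succ0$, this positive definite solution is the stabilizing one, and the optimal gain is
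$$
R^{-1}(TB)^TT^{-1}=R^{-1}B^T=K^* .
$$
The batch therefore determines the optimal gain while leaving $n(n-2)/8$ dimensions of the critic undetermined, asymptotically one quarter of the total.

This batch violates Assumption 2, and its design depends on the optimal value matrix. For $k\ge2$, Corollary 1 shows that it fails to determine the optimal gain for almost every other state weight. We do not claim that $n(n-2)/8$ is the largest possible hidden dimension.

## V. Conclusion

For a plant with a stabilizing gain and a nonzero input matrix, the noise-free data required by critic-free PI determine the plant and the critic up to one time scale. A single nonzero endpoint increment determines that scale. In Lyapunov coordinates, recovery up to scale is stable under small errors, with dimension-free constants. Any method that returns exact policy updates on a set of gains of positive measure must use data that determine the plant to the same extent. The smaller regression of [4] remains a computational advantage, but the information that it can omit is one real number.
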